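\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\PRECEDENCE}{\mbox{\sc Precedence}}
\newcommand{\poly}{{\rm poly}}

\begin{document}

\title{Value Precedence versus Arbitrary\\ Symmetry Breaking Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a group of symmetries of $d$ values can be broken by a
constraint that is fully propagated, if the constraint may keep any
representative it likes from each orbit. For cyclic groups, we prove
that a CNF encoding of subexponential ($2^{d^{o(1)}}$) size exists iff
the group has subexponential order, in which case value precedence
provides one. This needs no complexity assumption. If 3SAT requires
circuits of size $2^{N^{\Omega(1)}}$, the same criterion holds for
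arbitrary propagators, and extends to all abelian groups whose order
has no prime factor below an absolute constant. We then show that small
primes behave differently. Value precedence is NP-hard to propagate for
interchangeable pairs of values, but almost every other choice of
representatives is not, unless ${\rm NP}\subseteq{\rm P/poly}$. If the
variables instead take tuples of such values, of a sufficiently large
constant length, every choice is NP-hard under non-uniform reductions.
\end{abstract}

\section{INTRODUCTION}

A static symmetry breaking method makes two decisions. It decides which
member of each set of symmetric assignments to keep, and it decides how
to propagate the resulting constraint. For interchangeable values, both
have good answers. Value precedence keeps the assignment in which
values first appear in order \cite{ll}, and Walsh showed that a chain
of ternary constraints propagates it completely \cite{walsh06}.

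With many independent classes of values, Walsh's encoding grows
exponentially. He later proved that propagation is then NP-hard
\cite{walsh07}, and asked for which symmetries all symmetric values can
be pruned tractably \cite{walsh08}. The hardness proof concerns the
lexicographically least representatives. A modeller is free to keep
others, chosen by counting occurrences, by hashing, or by a rule nobody
has yet thought of. To learn whether a symmetry is hard to break, we
must consider all these choices at once.

In this paper, we give a method for doing so. It embeds hard instances
into an arbitrary symmetry breaking constraint using only the sizes of
orbits, and it tolerates up to $2^n$ representatives per orbit on $n$
variables. We obtain three main results.
\begin{enumerate}
\item For cyclic groups, some choice of representatives has a
subexponential CNF encoding iff the group has subexponential order.
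Value precedence then has one too. This is unconditional
(Theorems~\ref{cnf} and~\ref{class}).
\item Under a circuit lower bound assumption for 3SAT, the same
criterion governs arbitrary propagators. Here it covers cyclic groups
and all abelian groups whose order has no small prime factor
(Theorems~\ref{abelian} and~\ref{class}).
\item For interchangeable pairs, NP-hardness does depend on the
representatives. Almost no choice is NP-hard unless
${\rm NP}\subseteq{\rm P/poly}$ (Theorem~\ref{pairs}). On long enough
tuples of these values, every choice is NP-hard under non-uniform
reductions (Theorem~\ref{products}).
\end{enumerate}

\section{BACKGROUND}

We have variables $X_1,\ldots,X_n$, a set $D$ of $d$ values, and a group
$G$ of permutations of $D$. The group acts on assignments in $D^n$ by
permuting the values of all variables simultaneously. A \emph{breaker}
is any constraint $T\subseteq D^n$ that contains at least one and at
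most $2^n$ members of each orbit. It is \emph{exact} if it contains
exactly one. We do not assume that a breaker has a short description.

A \emph{box} is a product $B=D_1\times\cdots\times D_n$ of domains,
written as a table of $nd$ bits. The \emph{support problem} for $T$ asks
if a given box meets $T$. Enforcing generalized arc consistency (GAC)
decides this. A \emph{CNF encoding} of $T$ is a set of clauses over
propositions ``$X_i=z$'' and any auxiliary propositions, with the
following property. When the propositions for values outside a box are
set false, unit propagation fails iff the box misses $T$. Such an
encoding gives a monotone circuit for the support problem, of size
polynomial in $n$, $d$ and the size of the encoding \cite{bknw}.

Reductions are computed by circuits of polynomial size. Logarithms are
to base 2. We write $|G|_{\geq p}$ for the largest divisor of $|G|$ with
no prime factor below $p$. An abelian group $G$ has a subgroup of
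exactly this order. We also use the fact that an element of an abelian
group which fixes a value fixes the whole orbit of that value.

\subsection*{LABEL COVER}

A \emph{label cover} instance has a loopless multigraph, a set $\Sigma$
of labels, a set of allowed labels at each vertex, and maps
$\pi_{e,u},\pi_{e,v}:\Sigma\to\Sigma$ for each edge $e=uv$. A labelling
$\alpha$ satisfies $e$ iff $\alpha_u$ and $\alpha_v$ are allowed and
$\pi_{e,u}(\alpha_u)=\pi_{e,v}(\alpha_v)$. The \emph{score} of the
instance is the largest fraction of edges that can be satisfied.

We recall a standard construction. Let $\psi$ be a 3CNF formula in
which each variable occurs at most $c$ times. The vertices of
$LC(\psi)$ are the $R$-tuples of clauses and the $R$-tuples of occurring
variables. Two tuples are joined if each variable occurs in the
corresponding clause. A label gives a bit to each variable occurrence in
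a tuple, and is allowed if it satisfies the clauses in the tuple. An
edge requires agreement on its $R$ variables. If $\psi$ is satisfiable,
the score is 1. If every assignment violates a fraction $\gamma$ of the
clauses, the score for $R=1$ is at most $1-\gamma/3$. By the parallel
repetition theorem \cite{raz}, it is then below any given $\eta>0$ for
some $R=R(\gamma,\eta)$.

We make $LC(\psi)$ regular as follows. All degrees are at most
$h=\max(3,c)^R$. Replace each vertex $u$ by $\deg u$ copies. For each
edge $uv$, join every copy of $u$ to every copy of $v$ by
$(h!)^2/(\deg u\deg v)$ parallel edges. All degrees become $(h!)^2$. The
score is unchanged, as we see by choosing a random copy of each vertex.

Feige and Jozeph give a polynomial time reduction from 3SAT on $N$
variables to 3CNF formulae whose clause-variable incidence graph depends
only on $N$ (Theorems 1 and 5 of \cite{fj}). It preserves
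satisfiability, and in the unsatisfiable case every assignment violates
a constant fraction of the clauses. The expander replacement of
\cite{py} then bounds the occurrences, keeps a constant gap, and
produces an incidence graph determined by the original one. This gives
the following known result.

\begin{lemma}\label{lc}
For every $\eta>0$ there are constants $\Delta$ and $\sigma\geq2$, and a
polynomial time reduction from 3SAT on $N$ variables to label cover with
$\sigma$ labels on a $\Delta$-regular multigraph that depends only on
$N$. Satisfiable formulae give score 1. Unsatisfiable formulae give
score below $\eta$.
\end{lemma}

\section{VALUE PRECEDENCE}

We first recall what value precedence achieves for a general group.
Order the values. $\PRECEDENCE(G,[X_1,\ldots,X_n])$ holds iff each $X_i$
is least in its orbit under the subgroup $Y_i$ that fixes
$X_1,\ldots,X_{i-1}$. This selects the lexicographically least member of
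each orbit, so it is an exact breaker. It is a static form of the rule
used in GE-trees \cite{getree}.

As in \cite{walsh06}, we treat each $Y_i$ as a variable, set $Y_1=G$,
and post a ternary constraint on each triple $(X_i,Y_i,Y_{i+1})$. The
chain is Berge-acyclic, so GAC on its links gives GAC on the whole.
Whenever $Y_i$ changes, its order at least halves. It is therefore the
stabilizer of at most $\log|G|$ values, and has at most
$(d+1)^{\log|G|}$ possibilities. Translating each table into clauses
\cite{bacchus} gives a CNF encoding of size
\begin{equation}\label{upper}
n\,(d+1)^{O(1+\log|G|)}.
\end{equation}

\section{ARBITRARY REPRESENTATIVES}

We now show how to embed label cover into a breaker about which we know
nothing else. Suppose we have some disjoint, non-empty, $G$-invariant
sets of values, which we call \emph{classes}. They form an
\emph{$(m,k,b)$-system} if every assignment with values in their union
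satisfies two conditions.
\begin{description}
\item[(S1)] If it uses exactly $t$ classes, its orbit has size at least
$m^t$.
\item[(S2)] If it uses at most $k$ classes, its orbit has size at most
$m^{bk}$.
\end{description}
For example, classes of $m$ values that can be rotated independently
form an $(m,k,1)$-system for every $k$. In general, $m$ need not be an
integer.

\begin{theorem}\label{embed}
For each integer $b\geq1$ there is $\eta>0$, and for each $b$ and
$\Delta$ there is an integer $C\geq2$, with the following property. Fix
a $\Delta$-regular loopless multigraph on $k$ vertices and a set of
$\sigma\geq2$ labels. Suppose $G$ has an $(m,k,b)$-system of at least
$k\sigma^C$ classes with $m\geq\sigma^C$. Then there is $n\leq d$ such
that, for every breaker $T\subseteq D^n$, label cover instances on this
graph can be mapped to boxes so that:
\begin{enumerate}
\item the box meets $T$ if the score is 1, and misses $T$ if the score
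is below $\eta$;
\item the map is computed by a circuit of size $\poly(d)$;
\item when the maps $\pi$ are fixed, each bit of the box is either
constant or says that one particular label is allowed at one particular
vertex.
\end{enumerate}
\end{theorem}

The idea is that a breaker must be much denser among assignments using
few classes than among those using many. Deleting values at random, at
suitable rates, removes all representatives of the second kind and
spares many of the first. We cannot control which are spared. However,
they take all combinations on a large set of coordinates, and we place
the instance there. We need a lemma for each of these steps.

\begin{lemma}\label{tree}
Let $K>2$, and let $S$ contain a fraction $\mu>0$ of
$A_1\times\cdots\times A_n$. There are integers $j_1,\ldots,j_n\geq0$
with
\[ \sum_i j_i\leq\frac{n+\log(1/\mu)}{\log(K/2)} \]
and the following property. If each element of each $A_i$ is kept
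independently with probability $\min(1,5K^{j_i+1}/|A_i|)$, then some
member of $S$ survives with probability at least $(1-e^{-5})^n$.
\end{lemma}
\myproof
We use induction on $n$, writing the bound as
$\mu\leq2^n\prod_i(2/K)^{j_i}$. The case $n=0$ is trivial. Let $S_j$
consist of the prefixes of length $n-1$ for which the fraction of $A_n$
that completes them to a member of $S$ lies in $(K^{-j-1},K^{-j}]$. Let
$\mu_j$ be the density of $S_j$. Then $\mu\leq\sum_j\mu_jK^{-j}$. As
$\sum_j2^{-j-1}=1$, some $j$ has $\mu\leq2(2/K)^j\mu_j$. Put $j_n=j$ and
apply the induction hypothesis to $S_j$. A surviving prefix in $S_j$ has
more than $|A_n|/K^{j+1}$ completions. One of them is kept with
probability at least $1-e^{-5}$.
\myqed

For the second lemma, let $Y\subseteq[Q]^V\times\{0,1\}^n$, where
$[Q]=\{1,\ldots,Q\}$. Suppose we have maps $\lambda_u:[Q]\to\Sigma$ for
$u\in V$. Given $U\subseteq V$ and $I\subseteq[n]$, we say $Y$
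\emph{shatters} $(U,I)$ if for all $\alpha\in\Sigma^U$ and
$g\in\{0,1\}^I$ some $(a,f)\in Y$ has $f|_I=g$ and
$\lambda_u(a_u)=\alpha_u$ for all $u\in U$.

\begin{lemma}\label{shatter}
Let $\sigma=|\Sigma|$ and $\theta=\sigma^2/Q\leq1$. Give $(U,I)$ the
weight $\theta^{|V\setminus U|}$. If the $\lambda_u$ are independent
uniformly random maps, the expected total weight of the pairs shattered
by $Y$ is at least $|Y|/(2Q)^{|V|}$.
\end{lemma}
\myproof
We use induction on $|V|$. When $V$ is empty, this is Pajor's form of
the Sauer--Shelah lemma: a subset of $\{0,1\}^n$ shatters at least as
many sets as it has members \cite{pajor}.

Otherwise pick $u\in V$. Let $Y_c$ be the slice of $Y$ with $a_u=c$,
with this coordinate removed. Fix the maps other than $\lambda_u$.
Consider a pair $(U,I)$ with $u\notin U$. Let $W$ be its weight with
respect to $V\setminus\{u\}$, and let $\mu$ be the fraction of slices
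that shatter it. If $0<\mu<\theta$, then $Y$ shatters $(U,I)$, which now
has weight $\theta W\geq\mu W$. If $\mu\geq\theta$, at least $\sigma^2$
slices shatter it. With probability at least
$1-\sigma e^{-\sigma}\geq1/2$, their indices receive every label under
$\lambda_u$. In that case $Y$ shatters $(U\cup\{u\},I)$, which has
weight $W$. Either way we gain at least $\mu W/2$ in expectation.

Summing over $(U,I)$, the expected weight for $Y$ is at least $1/(2Q)$
times the sum of the weights for the slices. The induction hypothesis
completes the proof.
\myqed

\noindent{\bf Proof of Theorem~\ref{embed}:\ \ }
Let $V$ be the vertex set, and put
\begin{gather*}
\Gamma=420b,\qquad L=40\Gamma,\qquad \eta=1/(20L^2),\\
w=32L4^L\lceil\log\sigma\rceil,\qquad r=w\Delta/2,\qquad n=rk,\qquad
Q=\sigma^22^{100r}.
\end{gather*}
Since $r=O(\log\sigma)$, we can choose $C=C(b,\Delta)$ with
$\sigma^C\geq(Q4^r)^2$. In particular, $n\leq k\sigma^C\leq d$. Put
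$M=m^{1/r}\geq2$, so that $M^n=m^k$, and put $K=M^{201b}$.

We give each edge $w$ variables of its own, which makes $n$ in all. We
give each vertex $u$ its own $Q$ classes $O_{u,1},\ldots,O_{u,Q}$. The
initial domain of a variable is the union of the classes at the two ends
of its edge.

A \emph{pattern} is a pair $(a,f)\in[Q]^V\times\{0,1\}^n$. The bit $f_i$
selects an end $u$ of the edge of $X_i$, and the pattern places $X_i$ in
the class $O_{u,a_u}$. A box \emph{realizes} the pattern if it contains
a member of $T$ placed in this way.

\smallskip\noindent\emph{Step 1: deleting values.}
The assignments with a given pattern form a $G$-invariant product set
and use at most $k$ classes. By (S2), $T$ contains at least a fraction
$m^{-bk}=M^{-bn}$ of them. Since $K/2\geq M^{200b}$, Lemma~\ref{tree}
gives the pattern a vector $(j_i)$ with $\sum_ij_i\leq n/100$. The sum
of $100^{-\sum_i j_i}$ over all non-negative integer vectors is
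$(100/99)^n$. Hence at most
\[ 100^{n/100}(100/99)^n\leq2^{0.09n} \]
vectors can arise. Fix one that serves at least a fraction $2^{-0.09n}$
of the patterns.

For each $i$ and each class $O$ in the domain of $X_i$, keep each value
of $O$ independently with probability $\min(1,5K^{j_i+1}/|O|)$. Call the
resulting box $B_0$. As $1-e^{-5}\geq2^{-0.01}$, the expected fraction
of patterns realized by $B_0$ is at least $2^{-0.1n}$.

\smallskip\noindent\emph{Step 2: excluding assignments that use many
classes.}
Suppose we specify a class for each variable, using exactly $t$ classes
in all. By (S1), $T$ contains at most a fraction $2^nm^{-t}$ of the
corresponding assignments. The expected number of these in $T\cap B_0$
is thus at most
\[ 2^nm^{-t}\prod_i5K^{j_i+1}\leq10^nK^{1.01n}m^{-t}\leq m^{208bk-t}. \]
We count the specifications for $t\geq\Gamma k$. There are
$\binom{kQ}{t}\leq Q^t$ sets of $t$ classes. If $t_u$ of them belong to
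$u$, a variable on an edge $uv$ has $t_u+t_v$ choices. By regularity,
this averages $2t/k$ over the variables. By the inequality of arithmetic
and geometric means, there are at most $(2t/k)^n\leq4^{rt}$ choices
altogether. Recall that $Q4^r\leq\sqrt m$. The probability that some
member of $T\cap B_0$ uses at least $\Gamma k$ classes is therefore at
most
\[ \sum_{t\geq\Gamma k}m^{208bk-t/2}\leq2m^{-2bk}\leq2\cdot4^{-n}
   \leq2^{-0.1n-1}. \]
Together with Step 1, this lets us fix $B_0$ so that every member of
$T\cap B_0$ uses fewer than $\Gamma k$ classes, and the set $Y$ of
realized patterns has density at least $2^{-0.1n-1}$.

\smallskip\noindent\emph{Step 3: shattering.}
By Lemma~\ref{shatter}, with $\theta=2^{-100r}$, there are maps
$\lambda_u$ for which the shattered pairs have total weight at least
$2^{0.9n-k-1}$. The pairs with $|I|<n/4$ weigh at most $2^{k+0.82n}$ in
total. Those with $|V\setminus U|>k/100$ weigh at most
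$2^{k+n}\theta^{k/100}=2^k$. As $n\geq100k$, these two bounds sum to
less than $2^{0.9n-k-1}$. So $Y$ shatters a pair $(U,I)$ with
$|U|\geq0.99k$ and $|I|\geq n/4$.

Call an edge \emph{good} if both its ends are in $U$ and at least $w/8$
of its variables are in $I$. At least $1/7$ of the edges meet the second
condition, and at most $1/50$ fail the first. Hence at least $1/10$ are
good. On each good edge, select and number $w/8$ \emph{test variables}
from $I$.

\smallskip\noindent\emph{Step 4: the reduction.}
There are sets $P_1,\ldots,P_{w/8}\subseteq\Sigma$ such that, for any
disjoint $A,A'\subseteq\Sigma$ of size at most $L$, some $P_l$ avoids
$A$ and contains $A'$. Indeed, there are at most $\sigma^{4L}$ such
pairs, and random sets fail for a given pair with probability at most
$(1-4^{-L})^{w/8}<\sigma^{-4L}$.

Nothing so far depends on the allowed labels or on the maps $\pi$. Given
these, we prune $B_0$ as follows. The $l$th test variable of a good edge
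$e=uv$ retains:
\begin{itemize}
\item its values in $O_{u,c}$ iff $\lambda_u(c)$ is allowed at $u$ and
$\pi_{e,u}(\lambda_u(c))\in P_l$;
\item its values in $O_{v,c}$ iff $\lambda_v(c)$ is allowed at $v$ and
$\pi_{e,v}(\lambda_v(c))\notin P_l$.
\end{itemize}
Other domains are unchanged. Call the result $B$. Properties 2 and 3 are
immediate.

Suppose a labelling $\alpha$ satisfies every edge. As $(U,I)$ is
shattered, there is a realized pattern with $\lambda_u(a_u)=\alpha_u$ on
$U$, in which the $l$th test variable of each good edge $e=uv$ selects
$u$ iff $\pi_{e,u}(\alpha_u)\in P_l$. Since
$\pi_{e,u}(\alpha_u)=\pi_{e,v}(\alpha_v)$, a member of $T\cap B_0$ with
this pattern lies in $B$.

Conversely, suppose $x\in T\cap B$. Let $\Lambda_u$ be the set of
allowed labels $\lambda_u(c)$ for which $x$ uses $O_{u,c}$. By Step 2,
$\sum_u|\Lambda_u|<\Gamma k$. So at most $1/40$ of the vertices have
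$|\Lambda_u|>L$, and at least $1/20$ of the edges are good and avoid
these vertices. On such an edge $e=uv$, the sets $\pi_{e,u}(\Lambda_u)$
and $\pi_{e,v}(\Lambda_v)$ intersect. Otherwise some $P_l$ would avoid
the first and contain the second, and the $l$th test variable could take
no value in a class used by $x$. Now label each $u$ at random from
$\Lambda_u$, or arbitrarily if this is empty. Each such edge is
satisfied with probability at least $1/L^2$. The score is thus at least
$\eta$.
\myqed

\section{COMMUTING SYMMETRIES}

An abelian group need not act independently on its orbits of values, and
these orbits may differ greatly in size. Nevertheless, we can extract a
system from any abelian group whose order has enough large prime
factors.

\begin{theorem}\label{abelian}
There is an absolute constant $p_0$ such that for each $\varepsilon>0$
there is $\delta>0$ with the following property. Let $d$ be large, and
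let $G$ be abelian with $\log|G|_{\geq p_0}\geq d^\varepsilon$. Then for
some $n\leq d$ and every breaker $T\subseteq D^n$, 3SAT on
$\lfloor d^\delta\rfloor$ variables has a many-one reduction of size
$\poly(d)$ to the support problem for $T$.
\end{theorem}
\myproof
Take $b=8$, then $\eta$ from Theorem~\ref{embed}, then $\Delta$ and
$\sigma$ from Lemma~\ref{lc}, and finally $C$. Put $q=\sigma^C\geq4$ and
$p_0=q^2$.

For a set $J$ of orbits of values, let $\rho(J)$ be the logarithm of the
order of the group that $G$ induces on their union. This function is
subadditive, and $\rho(J)\leq|J|\log d$. As $G$ is abelian, an
assignment using exactly the orbits in $J$ has $2^{\rho(J)}$ images.

Let $P$ be the subgroup of order $|G|_{\geq p_0}$. Build a set $W$ of
orbits of $G$ as follows. While some non-identity element of $P$ fixes
all values in the orbits chosen so far, add an orbit on which it acts
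non-trivially. Each step divides the order of the pointwise stabilizer
in $P$ by at least $p_0$. At the end,
$\rho(W)\geq\log|P|\geq|W|\log p_0$. Also
$|W|\geq d^\varepsilon/\log d$.

Put $\beta=1-1/\log q\geq1/2$. Choose a non-empty $S\subseteq W$ that
maximizes $\rho(S)/|S|^\beta$, and let $\xi=\rho(S)/|S|$. Comparing $S$
with $W$ gives
\[ \xi\,|S|^{1-\beta}\geq|W|^{1-\beta}\log p_0. \]
Hence $\xi\geq\log p_0$. Since $\xi\leq\log d$, we also have
$|S|\geq|W|/(\log d)^{\log q}\geq d^{\varepsilon/2}$. For any
$J\subseteq S$, subadditivity and maximality give
\[ \rho(J)\geq\rho(S)-\rho(S\setminus J)
 \geq\rho(S)\bigl(1-(1-|J|/|S|)^\beta\bigr)\geq\xi|J|/2. \]
If $|J|\leq|S|/q$, maximality also gives
$\rho(J)\leq\rho(S)q^{-\beta}=2\xi|S|/q$. Put $m=2^{\xi/2}\geq q$. These
two bounds show that $S$ is an $(m,k,8)$-system for every $k$ between
$|S|/(2q)$ and $|S|/q$. It has at least $k\sigma^C$ classes.

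For small enough $\delta$, the graph of Lemma~\ref{lc} has at most
$|S|/q$ vertices. Taking disjoint copies of the instance brings the
number of vertices into the required range and does not change the
score. We now apply Theorem~\ref{embed}.
\myqed

\section{ENCODINGS}

Property 3 of Theorem~\ref{embed} says that the reduction is monotone.
With large enough primes, this gives a lower bound on encodings that
rests on no assumption.

We use a theorem of Garg, G\"o\"os, Kamath and Sokolov \cite{ggks}. Let
$\psi$ be an unsatisfiable 3CNF formula on $N$ variables that needs
resolution width $W$. A \emph{pointer} is an element of $[N^{c_0}]$,
where $c_0$ is a large absolute constant. Introduce an input bit for
each clause and each way of giving pointers to its variables. We
consider two kinds of input.
\begin{itemize}
\item Give each variable one pointer. The corresponding \emph{positive}
input sets just those bits whose pointers agree with this choice.
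\item Give each variable a table from pointers to truth values. The
corresponding \emph{negative} input sets just those bits whose pointers
select truth values that satisfy the clause.
\end{itemize}
Every monotone circuit that accepts all positive inputs and rejects all
negative inputs has size $N^{\Omega(W)}$.

\begin{theorem}\label{cnf}
For each $\varepsilon>0$ there is $\delta>0$ with the following
property. Let $d$ be large, and let $G$ be abelian with
$\log|G|_{\geq d^\varepsilon}\geq d^\varepsilon$. Then for some
$n\leq d$, every CNF encoding of every breaker $T\subseteq D^n$ has size
at least $2^{d^\delta}$.
\end{theorem}
\myproof
Let $m=d^\varepsilon$, and let $P$ be the subgroup of order
$|G|_{\geq m}$. Take as classes a minimal set of orbits of $G$ on whose
union $P$ acts faithfully. There are at least $d^\varepsilon/\log d$ of
them. By minimality, for each class some non-identity element of $P$
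fixes all values in the other classes. This element has order at least
$m$, and each of its non-identity powers moves every value of its own
class. This gives (S1). An assignment using at most $k$ classes has at
most $d^k$ images, since $G$ is abelian. So we have an $(m,k,b)$-system
for every $k$, with $b=\lceil1/\varepsilon\rceil$. Take the
corresponding $\eta$.

Next, choose a random 3CNF formula with $N$ variables and $100N$
clauses. With probability tending to 1, it needs resolution width
$\Omega(N)$ \cite{bw}. By Hoeffding's inequality and a union bound, with
probability tending to 1 every assignment violates at least $5\%$ of its
clauses. Delete the clauses containing a variable that occurs more than
$c$ times. For a large constant $c$, Markov's inequality shows that with
probability at least $1/2$ this removes at most $1\%$ of them. Deleting
clauses cannot lower the width needed. We thus get a formula $\psi$ with
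bounded occurrences that needs width $\Omega(N)$, and in which every
assignment violates at least $4\%$ of the clauses. Choose a constant $R$
so that $LC(\psi)$ has score below $\eta$.

Keep the graph of $LC(\psi)$, but let labels give pointers instead of
bits to the variable occurrences. Edges require equal pointers. A label
at a tuple of clauses is allowed iff the $R$ corresponding input bits
are set. All labels at a tuple of variables are allowed. A positive
input gives score 1. For a negative input, replacing each pointer by its
table entry turns any labelling into one for $LC(\psi)$, and satisfied
edges stay satisfied. So the score is below $\eta$.

The degree of the graph is constant, and $k$ and $\sigma$ are polynomial
in $N$. Theorem~\ref{embed} therefore applies when $N$ is a small enough
power of $d$. By property 3, each bit of the box is a constant or a
conjunction of at most $R$ input bits. An encoding of $T$ of size $E$
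thus gives a monotone circuit of size $\poly(E,d)$ that separates
positive from negative inputs. Such a circuit has size $N^{\Omega(N)}$,
and the result follows.
\myqed

We can now state the classification. Call a size \emph{subexponential}
if it is at most $\poly(n)\,2^{d^{o(1)}}$. A family of breakers has one
member for each $d$ and $n$.

\begin{theorem}\label{class}
For each $d$, let $G_d$ be a group of permutations of $d$ values.
\begin{enumerate}
\item Suppose each $G_d$ is cyclic. Some family of breakers has
subexponential CNF encodings iff $\log|G_d|\leq d^{o(1)}$.
\item Assume that, for some $\kappa>0$ and all large $N$, 3SAT on $N$
variables has no circuits of size $2^{N^\kappa}$. Suppose each $G_d$ is
cyclic, or is abelian with no prime factor of its order below $p_0$.
Some family of breakers has subexponential circuits for its support
problem iff $\log|G_d|\leq d^{o(1)}$.
\end{enumerate}
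In both cases, if any family achieves the bound then \PRECEDENCE\ does.
\end{theorem}
\myproof
If $\log|G_d|\leq d^{o(1)}$, we use (\ref{upper}). Otherwise there is
$\varepsilon>0$ with $\log|G_d|\geq d^{2\varepsilon}$ for infinitely
many $d$. The order of a cyclic group is the least common multiple of
the cycle lengths of a generator, so each prime power dividing it is at
most $d$. Primes below $d^\varepsilon$ thus contribute at most
$d^\varepsilon\log d$ to $\log|G_d|$. For cyclic groups,
Theorems~\ref{abelian} and~\ref{cnf} therefore apply at all large such
$d$. For the other groups in part 2, Theorem~\ref{abelian} applies
directly. Theorem~\ref{cnf} gives part 1. In part 2, subexponential
circuits would decide 3SAT in size $2^{N^{o(1)}}$ for infinitely many
$N$.
\myqed

\section{PARTIAL INTERCHANGEABILITY}

We return to values that fall into classes with independent symmetries.
Theorem~\ref{embed} does not need the group to be abelian, and it
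applies even when the classes have constant size.

\begin{theorem}\label{products}
In each of the following settings, with the number $s$ of classes
unbounded, every family of breakers has a support problem that is
NP-hard under polynomial size many-one reductions.
\begin{enumerate}
\item Each class has $m$ values and is permuted independently by a
transitive group of order at most $m^b$. Here $b$ and $m$ are fixed, and
$m$ is large enough in terms of $b$.
\item Each class has $q\geq2$ interchangeable values, and variables take
$\ell$-tuples of values. Here $q$ and $\ell$ are fixed, and $\ell$ is
large enough in terms of $q$.
\end{enumerate}
\end{theorem}
\myproof
In the first setting, the classes form an $(m,k,b)$-system for every
$k$. We combine Lemma~\ref{lc} with Theorem~\ref{embed}. In the second,
form $\lfloor s/\ell\rfloor$ disjoint lists of $\ell$ classes. The
Cartesian product of each list is an invariant set of $m=q^\ell$ tuples.
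These sets are permuted independently by transitive groups of order
$(q!)^\ell\leq m^q$. They form an $(m,k,q)$-system, and we argue as
before.
\myqed

One might expect the same for $q=2$ and $\ell=1$. Let the values be
$\pm1,\ldots,\pm s$, with $+j$ and $-j$ interchangeable. Value
precedence, with $+j$ before $-j$, is NP-hard to propagate here
\cite{walsh07}. For instance, take $k$ variables over the positive
values, followed by one variable with domain $\{-j: j\in A\}$ for each
set $A$ in a given family. This box has a support iff the family has a
hitting set of size at most $k$. We prove that such hardness is
exceptional.

\begin{theorem}\label{pairs}
For each $n$ and $s$, form an exact breaker for $s$ interchangeable
pairs by choosing a member of each orbit uniformly and independently.
Unless ${\rm NP}\subseteq{\rm P/poly}$, with probability 1 the support
problem of this family is not NP-hard, even under polynomial size Turing
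reductions.
\end{theorem}

So, under the same assumption, we cannot take $p_0=2$ in
Theorem~\ref{abelian}, nor drop the size conditions in
Theorem~\ref{products}. The theorem does not provide a fast propagator,
since a random breaker has no short description.

Let $\omega(x)=2^{-t}$ if $x$ uses values from exactly $t$ pairs. This
is the probability that $x$ is chosen. Let
$Z(B)=\sum_{x\in B}\omega(x)$. We first show that $Z(B)$ is easy to
estimate, and then use this to simulate the random breaker.

\begin{lemma}\label{count}
Given a non-empty box $B$ and $\zeta>0$, in randomized time
$\poly(n,s,1/\zeta)$ we can estimate $Z(B)$ within a factor $1\pm\zeta$
with probability at least $3/4$. We can also sample from $B$ within
total variation distance $\zeta$ of the distribution $\omega/Z(B)$.
\end{lemma}
\myproof
A \emph{marked assignment} is some $x\in B$ together with a set of
marked variables. Its \emph{parity vector} records, for each $j$, the
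parity of the number of marked variables with value $\pm j$. For fixed
$x$, the map from markings to parity vectors is linear over $GF(2)$, and
its kernel has size $2^n\omega(x)$. So exactly $2^nZ(B)$ marked
assignments have parity vector zero, and at most this many have any
other given parity vector.

We build a graph, using triangles to enforce parity as in \cite{fisher}.
There is a vertex for each variable. An \emph{option} for $X_i$ is a
value in its domain, either marked or unmarked. Each option has a
triangle with a left, a top and a right corner, and its top is joined to
the vertex of $X_i$. Marked options with value $\pm j$ go in bin $j$.
Unmarked options go in bin 0. Where necessary, we add to a bin one
triangle joined to no variable, so that bins $1,\ldots,s$ have an even
number of triangles and the number in bin 0 has the parity of $n$.
Within each bin we form a chain, joining each right corner to the next
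left corner.

A chain has no even cycle. After deleting any vertices, it therefore has
at most one perfect matching. If only tops are deleted, it retains a
Hamiltonian path, so it has a perfect matching iff an even number of
vertices remain. Now let each variable be matched into one of its
options. This extends to a perfect matching iff bins $1,\ldots,s$ each
receive an even number of variables, as the condition on bin 0 then
follows. Perfect matchings thus correspond one to one with marked
assignments of parity vector zero.

Consider the matchings that miss exactly two given vertices. Each is
determined by the options of the matched variables, and the missing
vertices fix the parity of the number of variables matched into each
bin. Give any unmatched variable a fixed unmarked option. This maps
these matchings injectively to marked assignments with a single parity
vector. Hence the ratio of near-perfect to perfect matchings is at most
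the square of the number of vertices.

When this ratio is polynomially bounded, Jerrum and Sinclair give fully
polynomial algorithms to count perfect matchings approximately and to
sample them almost uniformly \cite{js}. We divide the count by $2^n$,
and erase the marks from the sample.
\myqed

\noindent{\bf Proof of Theorem~\ref{pairs}:\ \ }
Consider circuits with oracle gates for the support problem, where size
counts inputs, gates and wires. Call such a circuit of size $S$
\emph{likely} if, with probability at least $2^{-S^2}$ over the
breakers, it decides 3SAT on all inputs of its input length. There are
$2^{O(S\log S)}$ circuits of size $S$. By the Borel--Cantelli lemma,
with probability 1 only finitely many circuits decide 3SAT on their
input length without being likely. It is therefore enough to replace a
likely circuit of large size $S$ by an ordinary circuit of size
$\poly(S)$.

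\smallskip\noindent\emph{Step 1: generating the breaker with tokens.}
Queries have at most $S$ bits, so only $2^{O(S)}$ boxes and orbits are
relevant. Put $\tau=S^3$. Independently give each relevant assignment
$x$ a Poisson number of tokens with mean $\tau\omega(x)$. Each orbit
expects $\tau$ tokens. Its \emph{winner} is the owner of a uniformly
chosen token in the orbit, and we take this as the representative. An
orbit without tokens has no winner, and takes a uniformly random
representative. By symmetry, the breakers have the required
distribution.

By amplifying Lemma~\ref{count} and fixing its random bits, we get a
circuit of size $\poly(S)$ that estimates $Z(B)$ within a factor
$1\pm S^{-10}$ for every relevant box. Call $B$ \emph{large} if its
estimate is at least $2\tau$, and \emph{small} otherwise. Large boxes
have $Z(B)\geq\tau$ and small boxes have $Z(B)\leq4\tau$. Since orbits
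are independent, a box misses the breaker with probability at most
$e^{-Z(B)}$.

Modify the oracle to answer yes iff the box is large or contains a
winner. It agrees with the true oracle unless some orbit has no tokens
or some large box misses the breaker. This has probability at most
$2^{O(S)}e^{-\tau}$. Also, a given orbit or small box has more than
$24\tau^2$ tokens with probability at most $2^{-24\tau^2}$. Let
$\mathcal E$ be the event that none has this many and that the circuit,
with the modified oracle, is correct on every input. Then
$\Pr[\mathcal E]\geq2^{-S^2-1}$.

\smallskip\noindent\emph{Step 2: fixing a short history.}
We answer a query about a small box by revealing the tokens of its
members. For each orbit in which a token is found, we then reveal all
tokens and the winner. This finds every winner in the box. A \emph{view}
is the record of a sequence of such queries. Conditional on a view, the
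unrevealed token counts are still independent with their original
distributions.

Start with the empty view. Suppose that, conditional on the current
view, the circuit errs on some input with probability above $1/4$.
Running it on this input extends the view. Extensions in which it errs
give $\mathcal E$ conditional probability zero. So some other extension
multiplies the conditional probability of $\mathcal E$ by at least
$4/3$, and we move to it. This can happen only $O(S^2)$ times.

We reach a view conditional on which the circuit is correct on each
input with probability at least $3/4$. This view involves $O(S^3)$ boxes
and is consistent with $\mathcal E$. It can thus be stored in $\poly(S)$
bits, by listing its boxes, tokens and winners. We wire it into the
simulation.

\smallskip\noindent\emph{Step 3: simulating further queries.}
To reveal a small box $B$, draw a Poisson number with mean $\tau Z(B)$,
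and take that many independent samples from $\omega/Z(B)$. Discard those
lying in a box or orbit that was revealed earlier, and give a token for
each of the rest. By Poisson splitting, this has exactly the right
conditional distribution. We reveal an orbit in the same way, using mean
$\tau$ and uniform samples, and then choose its winner.

We actually use the estimate of $Z(B)$ and the sampler of
Lemma~\ref{count} with $\zeta=S^{-10}$. We stop if a Poisson draw
exceeds $24\tau^2$, which is exponentially unlikely. The estimate
changes each Poisson mean by at most $4S^{-4}$, and so changes its
distribution by at most this much in total variation. There are at most
$S$ queries and $24S^7$ calls to the sampler. Polynomially many bits of
precision make the other rounding errors negligible. The total error is
therefore $o(1)$.

We obtain a randomized circuit of size $\poly(S)$ that is correct on
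each input with probability at least $2/3$. Taking the majority of
polynomially many independent runs and fixing the random bits gives the
required ordinary circuit.
\myqed

\section{RELATED WORK}

Crawford {\it et al.} introduced lex-leader constraints and proved them
intractable in general \cite{clgr}. Law and Lee defined value precedence
\cite{ll}. Walsh gave the ternary encodings on which our upper bound is
modelled \cite{walsh06}, and proved NP-hardness for lexicographic value
symmetry breaking \cite{walsh07}. Roney-Dougal {\it et al.} handle any
value symmetry dynamically in polynomial time per search node
\cite{getree}. Our lower bounds do not apply to their method, because
its representatives depend on the branching order.

Two papers come closest to our question. Narodytska and Walsh show that,
for every ordering of assignments that can be ranked and unranked
efficiently, there is a group whose least representatives are NP-hard to
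recognize \cite{nw}. Their group depends on the ordering and permutes
complete assignments. Our groups permute values and are fixed before the
representatives are chosen. Anders, Brenner and Rattan allow arbitrary
representatives. They show that efficiently generated complete
predicates for row and column symmetry would put graph isomorphism in
coNP \cite{abr}. They study recognizing representatives, which is easy
for value symmetry, whereas we study propagation.

Several of our tools are borrowed. Bessiere {\it et al.} connected
encodings with monotone circuits \cite{bknw}. The test in Step 4 of
Theorem~\ref{embed} is the set cover gadget of Lund and Yannakakis
\cite{ly}. Papadimitriou, Schapira and Singer used shattering to embed
hard instances in the arbitrary range of a mechanism \cite{pss}. Dell,
Lapinskas and Meeks sample coordinates at different rates in order to
count with a decision oracle, which is close in spirit to
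Lemma~\ref{tree} \cite{dlm}. Replacing advice about a random oracle by a
small fixed part of it follows Unruh \cite{unruh}.

\section{CONCLUSIONS}

We have compared value precedence with every other static choice of
representatives. For cyclic groups, it has subexponential CNF encodings
whenever any choice does. Under a circuit lower bound assumption, the
same is true of propagators, both for cyclic groups and for abelian
groups without small prime factors. For interchangeable pairs, on the
other hand, its NP-hardness is not shared by a typical choice unless
${\rm NP}\subseteq{\rm P/poly}$.

Our constants are very large, and we have not located the point at which
hardness sets in. We have also not settled partial interchangeability
when classes have three or more values and variables take single values.
The most practical question concerns pairs. Is there an explicit exact
breaker for interchangeable pairs that can be propagated in polynomial
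time?

\begin{thebibliography}{99}

\bibitem{abr} M. Anders, S. Brenner and G. Rattan, `The complexity of
symmetry breaking beyond lex-leader', in {\em Proc. CP}, (2024).
arXiv:2407.04419.

\bibitem{bacchus} F. Bacchus, `GAC via unit propagation', in {\em Proc.
CP}, (2007).

\bibitem{bw} E. Ben-Sasson and A. Wigderson, `Short proofs are narrow:
resolution made simple', {\em J. ACM}, 48(2), (2001).

\bibitem{bknw} C. Bessiere, G. Katsirelos, N. Narodytska and T. Walsh,
`Circuit complexity and decompositions of global constraints', in {\em
Proc. IJCAI}, (2009). arXiv:0905.3757.

\bibitem{clgr} J. Crawford, M. Ginsberg, E. Luks and A. Roy,
`Symmetry-breaking predicates for search problems', in {\em Proc. KR},
(1996).

\bibitem{dlm} H. Dell, J. Lapinskas and K. Meeks, `Approximately
counting and sampling small witnesses using a colourful decision
oracle', in {\em Proc. SODA}, (2020).

\bibitem{fj} U. Feige and S. Jozeph, `Universal factor graphs', in {\em
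Proc. ICALP}, (2012). arXiv:1204.6484.

\bibitem{fisher} M. Fisher, `On the dimer solution of planar Ising
models', {\em J. Math. Phys.}, 7, (1966).

\bibitem{ggks} A. Garg, M. G\"o\"os, P. Kamath and D. Sokolov, `Monotone
circuit lower bounds from resolution', {\em Theory of Computing},
16(13), (2020).

\bibitem{js} M. Jerrum and A. Sinclair, `Approximating the permanent',
{\em SIAM J. Comput.}, 18(6), (1989).

\bibitem{ll} Y.C. Law and J.H.M. Lee, `Global constraints for integer
and set value precedence', in {\em Proc. CP}, (2004).

\bibitem{ly} C. Lund and M. Yannakakis, `On the hardness of
approximating minimization problems', {\em J. ACM}, 41(5), (1994).

\bibitem{nw} N. Narodytska and T. Walsh, `Breaking symmetry with
different orderings', in {\em Proc. CP}, (2013). arXiv:1306.5053.

\bibitem{pajor} A. Pajor, {\em Sous-espaces $\ell_1^n$ des espaces de
Banach}, Hermann, (1985).

\bibitem{pss} C. Papadimitriou, M. Schapira and Y. Singer, `On the
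hardness of being truthful', in {\em Proc. FOCS}, (2008).

\bibitem{py} C. Papadimitriou and M. Yannakakis, `Optimization,
approximation, and complexity classes', {\em J. Comput. Syst. Sci.},
43(3), (1991).

\bibitem{raz} R. Raz, `A parallel repetition theorem', {\em SIAM J.
Comput.}, 27(3), (1998).

\bibitem{getree} C. Roney-Dougal, I. Gent, T. Kelsey and S. Linton,
`Tractable symmetry breaking using restricted search trees', in {\em
Proc. ECAI}, (2004).

\bibitem{unruh} D. Unruh, `Random oracles and auxiliary input', in {\em
Proc. CRYPTO}, (2007).

\bibitem{walsh06} T. Walsh, `Symmetry breaking using value precedence',
in {\em Proc. ECAI}, (2006). arXiv:0903.1136.

\bibitem{walsh07} T. Walsh, `Breaking value symmetry', in {\em Proc.
CP}, (2007). arXiv:0903.1146.

\bibitem{walsh08} T. Walsh, `Breaking value symmetry', in {\em Proc.
AAAI}, (2008). arXiv:0903.0465.

\end{thebibliography}

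\end{document}
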